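\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,float,algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Binom}{\mathrm{Binom}}

\begin{document}
\title{The Price of Blocking:\\ Privacy Amplification for BandMF with Shared Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study privacy amplification for BandMF when training examples are shared between users. Dong and Ganesh extended $b$-min-sep subsampling to this setting by letting each sampled example block its neighbors, and claimed that the accountant for an isolated user remains valid. We show that this theorem and the conjecture that accompanies it are false: the absence of the blocked neighbors reveals when a user was sampled. We then determine what blocking can achieve. We give an online sampler whose user-level guarantee, on every attribution hypergraph, is the \emph{example-level} guarantee of $b$-min-sep subsampling. Its batch size obeys a law given by the Lambert $W$ function. For large neighborhoods and loads up to $\ee$, we prove that no sampler with this guarantee has a better worst-case batch size, up to a factor $1+O(1/b+b/n)$ over $n$ iterations. Finally, we show that cyclic Poisson subsampling can ignore the hypergraph: for banded Toeplitz matrices, its worst-case user-level R\'enyi DP at every integer order equals that of DP-SGD.
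\end{abstract}

\section{Introduction}

Private training with DP-SGD \cite{abadi} owes much of its accuracy to two ideas. Random batches amplify the privacy guarantee, and correlated noise (DP-MF) \cite{denisov} cancels over the course of training. The two are easiest to combine in BandMF \cite{bandmf}, whose strategy matrix has $b$ bands. For this case Dong and Ganesh \cite{dg} introduced $b$-min-sep subsampling. An example is sampled with probability $p$ in each iteration and then rests for $b-1$ iterations, and a dynamic program evaluates the resulting likelihood ratio exactly.

An email or a paper belongs to several people, and each of them may own many examples. User-level privacy for such data is known as the multi-attribution setting \cite{mydata}. The remedy proposed in \cite{dg} is \emph{blocking}: when an example is sampled, all examples that share a user with it rest as well. Behind the proposal lies a basic question. Can a user of shared data be given the amplified guarantee of a single independent participant, and how large can the batches then be?

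In this work, we answer this question. We first show that the published analysis is invalid. Blocking makes the participation of other examples depend on the participation of the target user, and their gradients report it. In the worst case the claimed $\varepsilon$ tends to zero while the true $\varepsilon$ tends to infinity.

We then introduce \emph{discounted $b$-min-sep subsampling}, which lowers each sampling probability by the amount that the neighbors can reveal. It reduces user-level accounting to the example-level accountant of \cite{dg}. Suppose that users own at most $k$ examples, that neighborhoods have size at most $\Delta$, and that the accountant is run with probability $p\ll 1/b$. The average rate at which examples participate is then at least about
\begin{equation}\label{eq:law}
\frac pk\cdot\frac{\ee^{-W(\zeta)}}{1+W(\zeta)},\qquad \zeta=\frac{b\Delta p}{k},
\end{equation}
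where $W$ is the Lambert function, defined by $W(\zeta)\ee^{W(\zeta)}=\zeta$. We call $\zeta$ the load. Our main theorem shows that \eqref{eq:law} is asymptotically optimal for $\zeta\le\ee$ among \emph{all} samplers, whether or not they block, run online, or are efficient.

Since this price grows with the load, we also analyze a scheme that does not block. Cyclic Poisson subsampling was thought to require a partition of the users, which discards much of the data \cite{mydata,dg}. We prove that any partition of the examples will do, and give the tight R\'enyi guarantee.

\section{Background}

\subsection{Differential Privacy with Multiple Attribution}

Each example of a dataset $D$ is attributed to a nonempty set of users, and this attribution hypergraph is public. We write $D_u$ for the examples of user $u$, and $N(e)$ for the examples that share a user with $e$, including $e$. The hypergraph is \emph{$(k,\Delta)$-bounded} if $|D_u|\le k$ and $|N(e)|\le\Delta$ for all $u$ and $e$. As in \cite{dg}, an adjacent dataset $D'$ arises by setting the gradients of all examples in one $D_u$ to zero.

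The hockey-stick divergence is $H_\gamma(P,Q)=\E_Q(P/Q-\gamma)_+$, and it is jointly convex in $(P,Q)$. A pair $(P,Q)$ satisfies $(\varepsilon,\delta)$-DP if $H_{\ee^\varepsilon}(P,Q)$ and $H_{\ee^\varepsilon}(Q,P)$ are at most $\delta$. A mechanism $\calM$ does so if all adjacent pairs $(\calM(D),\calM(D'))$ do. One pair \emph{dominates} another if its hockey-stick divergences are at least as large, for all $\gamma$ and in each direction. Domination also orders the R\'enyi divergences $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\E_Q(P/Q)^\alpha$.

\subsection{Samplers and DP-MF}

A \emph{slot} is a pair $(e,t)\in D\times[n]$. A \emph{sampler} draws a set $I$ of slots from a law $\mu$, which may depend on the hypergraph but not on the contents of the examples. The batches are $B_t=\{e:(e,t)\in I\}$, and the \emph{rate} of the sampler is $\E|I|/(n|D|)$.

Let row $t$ of $\mathbf G$ be the sum of the gradients in $B_t$, each clipped to norm one. DP-MF releases the rows of $\C\mathbf G+\mathbf Z$ in order, where $\mathbf Z$ has independent $\calN(0,\sigma^2)$ entries. The gradients in iteration $t$ may depend on the first $t-1$ rows. The matrix $\C\in\mathbb R^{n\times n}$ is always non-negative, lower-triangular and invertible, and we write $\K=\C^\top\C$. It is \emph{$b$-banded} if $\C_{ts}=0$ for $t-s\ge b$, and \emph{normalized} if its columns have unit norm.

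\subsection{Privacy Accounting and Amplification}

Let $z\sim\calN(0,\sigma^2\mathbf I_n)$. For a random vector $x$ with law $\pi$, the pair $(\C x+z,\,z)$ has likelihood ratio $\sum_x\pi(x)\ell_x$, where
\[\ell_x(y)=\exp\Big(\frac{\langle\C x,y\rangle}{\sigma^2}-\frac{\|\C x\|^2}{2\sigma^2}\Big).\]
For $\alpha>1$, put $\omega=\exp((\alpha-1)/2\sigma^2)$. Under the law of $z$, Gaussian integration gives
\begin{equation}\label{eq:moments}
\|\ell_x\|_\alpha=\omega^{\|\C x\|^2},\qquad
\E\prod_{i}\ell_{x^i}=\exp\Big(\frac1{\sigma^2}\sum_{i<j}(x^i)^\top\K x^j\Big).
\end{equation}

\begin{lemma}[{\cite[Lemma 4.5]{mmcc}}]\label{lem:mmcc}
Let $\pi$ be a law on a finite index set. For each index $i$, let $\mathbf M_i$ be a matrix with $n$ rows and let $m_i\in\mathbb R^n$ be a fixed vector such that row $t$ of $\mathbf M_i$ has norm at most $m_i(t)$. Then for $i\sim\pi$ the pair $(\mathbf M_i+\mathbf Z,\mathbf Z)$ is dominated by $(m_i+z,z)$. This holds even if row $t$ of each $\mathbf M_i$ is chosen after seeing the first $t-1$ output rows.
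\end{lemma}

When examples are sampled dependently, the lemma has to be applied conditionally. For a user $u$, let $x_t=|B_t\cap D_u|$, and let $I_{-u}$ be the set of slots in $I$ whose example lies outside $D_u$.

\begin{lemma}\label{lem:cond}
Let $Y$ be a finitely supported random vector. Suppose that for every value of $I_{-u}$, the conditional law of $x$ can be coupled with $Y$ so that $x\le Y$ entrywise. If $D'$ zeroes out $u$, then $(\C Y+z,z)$ dominates $(\calM(D),\calM(D'))$.
\end{lemma}

\begin{proof}
The law of $I_{-u}$ is the same under $D$ and $D'$, so by joint convexity we may fix it. The contribution of $D\setminus D_u$ to row $t$ is then a function of the earlier rows, and the function is the same for both datasets. Subtracting it is a bijection on outputs. What remains is $\mathbf Z$ under $D'$. Under $D$ it is a mixture, indexed by $Y$ and the slots of $u$, whose mean in row $t$ has norm at most $(\C x)_t\le(\C Y)_t$. Apply Lemma~\ref{lem:mmcc}.
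\end{proof}

\begin{definition}\label{def:ref}
Let $Y_t=0$ if one of the previous $b-1$ entries of $Y$ is nonzero, and draw $Y_t\sim\Binom(k,p)$ otherwise. We write $\calR(k,p)$ for the pair $(\C Y+z,z)$. A sampler \emph{inherits} $\calR(k,p)$ on a hypergraph if DP-MF with this sampler satisfies every $(\varepsilon,\delta)$-DP guarantee of $\calR(k,p)$, whatever the contents of the examples.
\end{definition}

The pair $\calR(1,p)$ describes example-level $b$-min-sep subsampling, and $\calR(k,p)$ describes an isolated user with $k$ examples. For $b$-banded $\C$, the dynamic programs of \cite{dg} evaluate both likelihood ratios, which suffices for Monte Carlo accounting. We call a set of times \emph{separated} if its elements are at least $b$ apart, and a vector separated if its support is.

\section{Past Work and Our Contributions}

\mypar{Group privacy for DP-SGD} For $\C=\mathbf I$ and Poisson sampling with probability $q$, a user with $k$ examples is described tightly by composing Gaussian mechanisms with sensitivity $\Binom(k,q)$ \cite{mog,charles}. Ganesh et al.\ \cite{mydata} combine this with contribution bounding, and leave amplification for BandMF to future work. Other recent work also protects the attribution graph \cite{adenali,bobocea}, which we treat as public.

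\mypar{Independent samplers for BandMF} Cyclic Poisson subsampling \cite{bandmf}, balls-in-bins \cite{bib}, $b$-min-sep subsampling \cite{dg} and the random allocation schemes of \cite{mg} sample each example independently, and their analyses are at the example level. Generic group privacy turns them into valid but lossy user-level bounds.

\mypar{Multi-attribution $b$-min-sep subsampling of \cite{dg}} Two algorithms are proposed there. Both toss a coin with bias $p$ for every slot, and put $e$ in $B_t$ if its coin is heads and $e$ is not blocked. Under \emph{coin blocking} (their Algorithm 3), $e$ is blocked if a member of $N(e)$ had heads in the previous $b-1$ iterations. Under \emph{participation blocking} (their Algorithm 4), it is blocked if a member of $N(e)$ participated in those iterations. Part 1 of their Theorem 6.1 states that coin blocking inherits $\calR(k,p)$ whenever users have at most $k$ examples. Their Conjecture 6.2 asserts the same for participation blocking.

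\mypar{Dependent sampling} The gradients of other examples are known to matter for shuffling \cite{chua} and for fixed-size batches \cite{lebeda}, and observable batch sizes are studied in \cite{fmt}. The restatement of Lemma~\ref{lem:mmcc} in \cite{mg} assumes independence across examples explicitly. We are not aware of earlier work that notices the consequence for blocking.

\mypar{Our contributions}
\begin{itemize}
\item In Section~\ref{sec:leak}, we disprove Theorem 6.1(1) and Conjecture 6.2 of \cite{dg}. The example-level results of that paper are unaffected. If $(b-1)\Delta p\to\rho$, its accountant can be valid only if $p$ is inflated by a factor $\ee^{\rho}$.
\item In Section~\ref{sec:discount}, we introduce discounted $b$-min-sep subsampling and prove that it inherits $\calR(1,p)$ on every hypergraph. The same argument shows that the factor $\ee^\rho$ suffices for participation blocking, which gives the sharp corrected form of the conjecture.
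\item In Section~\ref{sec:opt}, we prove our main theorem, the optimality of \eqref{eq:law} among all samplers.
\item In Section~\ref{sec:cyclic}, we give the tight user-level R\'enyi guarantee of cyclic Poisson subsampling under an arbitrary partition.
\end{itemize}

Our optimality theorem concerns samplers that inherit the whole privacy curve of $\calR(1,p)$. It does not exclude a better sampler tuned to one pair $(\varepsilon,\delta)$. Our counterexamples show that the accounting does not certify the multi-attribution experiments of \cite{dg}, but not that those particular runs exceeded their budgets.

\section{Blocking as a Side Channel}\label{sec:leak}

The proof of \cite[Theorem 6.1]{dg} begins by applying Lemma~\ref{lem:mmcc} to the marginal law of $x$. This ignores the information about $x$ in $I_{-u}$. All our lower bounds extract that information from the same dataset. We use linear losses in two dimensions, with gradient $(1,0)$ for the examples of $u$ and $(0,1)$ for all others. With $v_t=|B_t\setminus D_u|$ and an independent copy $z'$ of $z$, the output is
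\begin{equation}\label{eq:two}
(y,w)=(\C x+z,\ \C v+z')\ \text{ under } D,\qquad (y,w)=(z,\ \C v+z')\ \text{ under } D'.
\end{equation}
To \emph{attach a leaf} to an example $e$ is to add a new user who owns $e$ and one new example, the leaf. The leaf has no other owner.

\subsection{A counterexample}

Let $\delta_\sigma(\varepsilon)=H_{\ee^\varepsilon}(\calN(1,\sigma^2),\calN(0,\sigma^2))>0$ be the privacy curve of the unamplified Gaussian mechanism.

\begin{theorem}\label{thm:false}
Fix $b,k,n\ge2$, a normalized $\C$, and $\sigma,\varepsilon>0$. For either blocking algorithm and any $p\in(0,1)$,
\[\sup H_{\ee^\varepsilon}(\calM(D),\calM(D'))\ge p\,\delta_\sigma(\varepsilon),\]
where the supremum is over adjacent datasets with at most two examples per user. In contrast, as $p\to0$ the pair $\calR(k,p)$ satisfies $(\varepsilon,O(p^\alpha))$-DP for every fixed $\alpha>1$. Hence at $\delta=p^2$, the $\varepsilon$ of $\calR(k,p)$ tends to $0$ and the true worst-case $\varepsilon$ tends to $\infty$.
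\end{theorem}

\begin{proof}
Let $u$ own one example $e$, and attach $M$ leaves to $e$. With probability $p$ we have $e\in B_1$, and then $v_2=0$. Otherwise $v_2\sim\Binom(M,p(1-p))$. The noise in $(\C^{-1}w)_2$ does not depend on $M$. So the event $A=\{(\C^{-1}w)_2<Mp(1-p)/2\}$ differs from $\{e\in B_1\}$ with probability $o(1)$ as $M\to\infty$.

Let $c$ be the first column of $\C$. If $e\in B_1$, then $\langle c,\C x\rangle\ge1$. The event $A\cap\{\langle c,y\rangle>\tau\}$ therefore has probability at least $p\Pr[\calN(1,\sigma^2)>\tau]-o(1)$ under $D$, and at most $p\Pr[\calN(0,\sigma^2)>\tau]+o(1)$ under $D'$. Optimizing $\tau$ gives the first claim.

The likelihood ratio $L$ of $\calR(k,p)$ is a finite mixture of the $\ell_x$ with weight $1-O(p)$ on $\ell_0=1$, so $\|L-1\|_\alpha=O(p)$. Thus
\[\E(L-\ee^\varepsilon)_+\le\frac{\E|L-1|^\alpha}{(\ee^\varepsilon-1)^{\alpha-1}}=O(p^\alpha).\]
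The divergence in the other direction is zero for small $p$, since $L\ge(1-p)^{kn}\ge\ee^{-\varepsilon}$.
\end{proof}

\subsection{A necessary condition for amplification}

The counterexample uses huge neighborhoods and the first iteration. To treat bounded loads and arbitrary samplers, we show that amplification forces the \emph{posterior} probability of participation to be small.

In this subsection $\C$ is normalized, users have at most $k$ examples, and the sampler inherits $\calR(k',p)$. The user $u$ may be chosen at random, independently of $I$. By joint convexity, the pair \eqref{eq:two} still satisfies every guarantee of $\calR(k',p)$. We write $\pi(x\mid w)$ for the posterior of $x$ given $w$, and $\pi_\calR$ for the law of $Y$ in Definition~\ref{def:ref}. All norms are taken under $D'$.

\begin{lemma}\label{lem:moment}
For every $\alpha>1$ and $x\neq0$,
\[\|\pi(x\mid w)\|_\alpha\;\omega^{\|\C x\|^2}\le R_\alpha+\|1-\pi(0\mid w)\|_\alpha,
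\qquad R_\alpha:=\Big\|\sum_{x'\ne0}\pi_\calR(x')\ell_{x'}\Big\|_\alpha+\frac1{\pi_\calR(0)}-1.\]
\end{lemma}

\begin{proof}
The likelihood ratio of \eqref{eq:two} is $L=\sum_{x'}\pi(x'\mid w)\ell_{x'}(y)$. For any pair $(P,Q)$,
\[\E_Q(P/Q-1)_+^\alpha=\alpha(\alpha-1)\int_1^\infty(\gamma-1)^{\alpha-2}H_\gamma(P,Q)\,d\gamma .\]
For the pair \eqref{eq:two}, $H_\gamma$ is at most the sum of the two divergences of $\calR(k',p)$. The likelihood ratio $L_\calR$ of that pair satisfies $(L_\calR-1)_+\le\sum_{x'\ne0}\pi_\calR(x')\ell_{x'}$ and $1/L_\calR\le1/\pi_\calR(0)$. Applying the identity to both of its directions gives $\|(L-1)_+\|_\alpha\le R_\alpha$.

Pointwise, $\pi(x\mid w)\ell_x(y)\le(L-1)_++1-\pi(0\mid w)$. Now take norms, and use \eqref{eq:moments} and the independence of $y$ and $w$ under $D'$.
\end{proof}

\begin{lemma}\label{lem:posterior}
Fix $n,b,k,k',\sigma,\C$, and consider a sequence of hypergraphs and samplers as above with $p\to0$. Suppose that $v$ converges in law to $v_\infty$. Let $v_0$ and $h$ be vectors with $\langle h,v'-v_0\rangle<0$ for all $v'\neq v_0$ in the support of $v_\infty$. Then for every $t\in[n]$,
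\[\limsup\frac{\Pr[x=\one_{\{t\}},\,v=v_0]}{k'p}\le\Pr[v_\infty=v_0].\]
\end{lemma}

\begin{proof}
Let $S=\sum_s\ell_{\one_{\{s\}}}$ and let $\alpha$ be a large integer. As $\C$ is normalized and invertible, there is $\eta>0$ with $\K_{ss'}\le1-\eta$ for $s\ne s'$. Expand $\E S^\alpha$ over $\alpha$-tuples of times using \eqref{eq:moments}. If the most frequent time in a tuple misses $j$ positions, each of these disagrees with at least $\alpha/2$ positions. So at least $j\alpha/4$ pairs disagree, and
\[\E S^\alpha\le\omega^\alpha\, n\,\big(1+n\,\ee^{-\eta\alpha/4\sigma^2}\big)^\alpha .\]
Therefore $\limsup_{\alpha\to\infty}\|S\|_\alpha/\omega\le1$.

Let $A=\max_{x\ne0}\|\pi(x\mid w)\|_\alpha$. There are at most $(k+1)^n$ values of $x$, and $\|\C x\|\ge1$ for $x\neq0$. Lemma~\ref{lem:moment} gives $A\omega\le R_\alpha+(k+1)^nA$. For fixed $\alpha$ we have $R_\alpha\le k'p(\|S\|_\alpha+n)+O(p^2)$, so
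\begin{equation}\label{eq:A}
\limsup\frac{A}{k'p}\le\frac{\|S\|_\alpha+n}{\omega-(k+1)^n}.
\end{equation}
The right side is at most $1+o(1)$ as $\alpha\to\infty$.

Let $\beta$ be the limit superior in the statement, and pass to a subsequence that attains it. Let $\varphi$ be the density of $z'$. The density $\E\,\varphi(w-\C v)$ of $w$ converges pointwise to $f(w)=\E\,\varphi(w-\C v_\infty)>0$, and
\[\pi(\one_{\{t\}}\mid w)\ge\frac{\Pr[x=\one_{\{t\}},v=v_0]\,\varphi(w-\C v_0)}{\E\,\varphi(w-\C v)}.\]
By Fatou's lemma, the norm of $\beta\varphi(w-\C v_0)/f(w)$ in $L^\alpha(f)$ is at most the right side of \eqref{eq:A}. Letting $\alpha\to\infty$ and using continuity, we obtain $\beta\le f(w)/\varphi(w-\C v_0)$ for all $w$. At $w=\C v_0+\tau\sigma^2\C^{-\top}h$ this ratio is
\[\E\exp\Big(\tau\langle h,v_\infty-v_0\rangle-\frac{\|\C(v_\infty-v_0)\|^2}{2\sigma^2}\Big),\]
which tends to $\Pr[v_\infty=v_0]$ as $\tau\to\infty$ by dominated convergence.
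\end{proof}

As a first application, the failure in Theorem~\ref{thm:false} persists at every positive load and after a warm start.

\begin{theorem}\label{thm:inflate}
Fix $b,k\ge2$, $n\ge2b-1$, a normalized $\C$, $\sigma,\rho>0$, and any number of discarded warm-up iterations. Let $p\to0$ with $(b-1)\Delta p\to\rho$. If either blocking algorithm with bias $p$ inherits $\calR(k,p')$ on all $(k,\Delta)$-bounded hypergraphs, then $\liminf p'/p\ge\ee^\rho$.
\end{theorem}

\begin{proof}
Passing to a subsequence, we may assume $p'=O(p)$. Let $u$ own $k$ examples, and attach $\Delta-k$ leaves to each. With probability $1-o(1)$, no example of $u$ gets heads and no leaf gets heads twice. So $v$ converges in law to independent Poisson variables of mean $k\rho/(b-1)$.

Consider the following event for $e\in D_u$. The coin of $(e,b)$ is the only heads among the examples of $u$, warm-up included. All coins of leaves in iterations $1,\dots,n$ are tails, except that the leaves of $e$ are unconstrained in iterations $b+1,\dots,2b-1$. On this event $e$ participates at time $b$ and blocks the unconstrained slots, so $x=\one_{\{b\}}$ and $v=0$. The $k$ events are disjoint, which gives
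\[\Pr[x=\one_{\{b\}},v=0]\ge(1-o(1))\,kp\,\ee^{\rho}\Pr[v_\infty=0].\]
Apply Lemma~\ref{lem:posterior} to $\calR(k,p')$ with $v_0=0$ and $h=-\one_{[n]}$.
\end{proof}

\section{Discounted $b$-min-sep subsampling}\label{sec:discount}

In Theorem~\ref{thm:inflate}, a silent neighborhood raises the odds of participation by a factor exponential in the expected activity of that neighborhood. Algorithm~\ref{alg} gives each example its own odds $a_e$, so that this factor can be paid in advance. It also blocks within an iteration, so a user never has two examples in one batch.

\begin{algorithm}[H]
\caption{Discounted $b$-min-sep subsampling}\label{alg}
\textbf{Parameters:} Dataset $D$ in a fixed order, odds $a_e\ge0$, separation $b$, iterations $n$.
\begin{algorithmic}[1]
\For{$t=1,\dots,n$}
\State $B_t\gets\emptyset$
\For{$e\in D$}
\If{$N(e)\cap B_s=\emptyset$ for all $\max\{1,t-b+1\}\le s\le t$} \Comment{the slot $(e,t)$ is \emph{open}}
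\State Add $e$ to $B_t$ with probability $a_e/(1+a_e)$.
\EndIf
\EndFor
\EndFor
\State \Return $B_1,\dots,B_n$.
\end{algorithmic}
\end{algorithm}

The algorithm needs to store only the last participation time of each user. We write $\rho_e=b\sum_{f\in N(e)}a_f$.

\subsection{Privacy analysis of Algorithm~\ref{alg}}

To use Lemma~\ref{lem:cond}, we must place the user's participations inside a $b$-min-sep process. As observed in \cite{dg}, sharing coins does not achieve this, because suppressing one participation enables later ones. We instead use only those heads that follow $b-1$ tails, which the $b$-min-sep process always accepts. This family of events is a classical extremal example for the local lemma and for stochastic domination \cite{shearer,lss}.

\begin{lemma}\label{lem:embed}
Let $\nu=\Binom(k,p)$ and let $Y$ be as in Definition~\ref{def:ref}. Let $x$ be a random separated vector of non-negative integers with
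\[\Pr[x_t=j\mid x_1,\dots,x_{t-1}]\le\nu_j\nu_0^{b-1}\qquad\text{for all $t$ and all $j\ge1$.}\]
Then $x$ and $Y$ can be coupled so that $x\le Y$.
\end{lemma}

\begin{proof}
Generate $Y$ from independent $\chi_1,\dots,\chi_n\sim\nu$, by setting $Y_t=\chi_t$ if the previous $b-1$ entries of $Y$ vanish and $Y_t=0$ otherwise. Entries with index $t\le0$ count as zero. Let $J_t=\chi_t$ if $\chi_{t-b+1}=\dots=\chi_{t-1}=0$, and $J_t=0$ otherwise. Then $J\le Y$.

We construct $x$ inductively, choosing $x_t\in\{0,J_t\}$ as a function of $x_{<t}$, $J_t$ and fresh randomness. Let $g$ be a value of $x_{<t}$ of positive probability. If one of its last $b-1$ entries is nonzero, we set $x_t=0$. Otherwise, note that $J_t>0$ forces $J_s=x_s=0$ for $t-b<s<t$. Also, $J_t$ is independent of $x_{\le t-b}$, since they involve disjoint sets of coins. So for $j\ge1$,
\[\Pr[J_t=j,\ x_{<t}=g]=\Pr[J_t=j]\,\Pr[x_{\le t-b}=g_{\le t-b}]\ge\nu_j\nu_0^{b-1}\Pr[x_{<t}=g].\]
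Thus $\Pr[J_t=j\mid x_{<t}=g]$ is at least the prescribed conditional probability of $x_t=j$. When $J_t=j$, we set $x_t=j$ with probability equal to the ratio of the two, and $x_t=0$ otherwise. This gives $x$ the required law.
\end{proof}

We verify the hypothesis by bounding the effect of deleting one slot. In point process theory such a bound is called local stability.

\begin{lemma}\label{lem:delete}
Let $\nu=\Binom(k,p)$, and fix a user $u$ whose vector $x$ is always separated. Suppose that
\[\mu(I)\le\lambda_e\,\mu(I\setminus\{(e,t)\})\qquad\text{whenever $(e,t)\in I$ and $e\in D_u$.}\]
Suppose also that $\Lambda_j:=\sum_{A\subseteq D_u,|A|=j}\prod_{e\in A}\lambda_e$ is at most $\nu_j\nu_0^{b-1}$ for every $j\ge1$ that can occur as an entry of $x$. If $D'$ zeroes out $u$, then $\calR(k,p)$ dominates $(\calM(D),\calM(D'))$.
\end{lemma}

\begin{proof}
Let $F$ be an event that fixes $I_{-u}$ and $x_{<t}$. For $A\subseteq D_u$, deleting $A\times\{t\}$ maps $F\cap\{B_t\cap D_u=A\}$ injectively into $F$. Hence this event has probability at most $\Pr[F]\prod_{e\in A}\lambda_e$. Summing over $|A|=j$ gives $\Pr[x_t=j\mid F]\le\Lambda_j$. Apply Lemma~\ref{lem:embed} conditionally on $I_{-u}$, and then Lemma~\ref{lem:cond}.
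\end{proof}

\begin{theorem}\label{thm:discount}
Suppose that every user $u$ satisfies
\begin{equation}\label{eq:budget}
\sum_{e\in D_u}a_e\,\ee^{\rho_e}\le p(1-p)^{b-1}.
\end{equation}
Then Algorithm~\ref{alg} inherits $\calR(1,p)$ for every $\C$ and $\sigma$. Moreover,
\[\Pr[e\in B_t]\ge a_e\ee^{-\rho_e}\ \text{ for every slot},\qquad \frac1n\sum_t\E|B_t|\ge\frac{\sum_ea_e}{1+\max_e\rho_e}.\]
\end{theorem}

\begin{proof}
The possible outcomes $I$ are closed under taking subsets, and each has probability
\[\mu(I)=\prod_{(e,t)\in I}a_e\prod_{(f,s)\text{ open under }I}(1+a_f)^{-1}.\]
Deleting $(e,t)$ closes no slot, and it opens only slots in $N(e)\times\{t,\dots,t+b-1\}$. Hence
\[\mu(I)\le a_e\prod_{f\in N(e)}(1+a_f)^b\cdot\mu(I\setminus\{(e,t)\})\le a_e\ee^{\rho_e}\mu(I\setminus\{(e,t)\}).\]
Each user's vector $x$ is separated and has entries in $\{0,1\}$. Lemma~\ref{lem:delete} with $k=1$ proves the privacy claim.

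For the first inequality, toss the coins of all slots in advance. The slot $(e,t)$ is selected if its coin is the only heads in $N(e)\times\{t-b+1,\dots,t\}$. This has probability at least $a_e\prod_{f\in N(e)}(1+a_f)^{-b}\ge a_e\ee^{-\rho_e}$.

For the second we use an occupancy argument, as is standard for the hard-core model \cite{djpr}:
\[\Pr[(e,t)\in I]=a_e\Pr[(e,t)\text{ is open and not selected}]\ge a_e\Big(1-\sum_{f\in N(e)}\sum_{s=t-b+1}^t\Pr[(f,s)\in I]\Big).\]
Since $f\in N(e)$ if and only if $e\in N(f)$, summing over all slots gives $\E|I|\ge n\sum_ea_e-(\max_f\rho_f)\,\E|I|$.
\end{proof}

\subsection{Choosing the odds}

Condition \eqref{eq:budget} allows fractional contribution bounds, so no example has to be discarded.

\begin{corollary}\label{cor:lambert}
Let $\theta_e\ge0$ satisfy $\sum_{e\in D_u}\theta_e\le1$ for all $u$ and $\sum_{f\in N(e)}\theta_f\le\kappa$ for all $e$. Put $\lambda=p(1-p)^{b-1}$, $\rho=W(b\kappa\lambda)$ and $a_e=\lambda\ee^{-\rho}\theta_e$. Then Algorithm~\ref{alg} inherits $\calR(1,p)$, and its average expected batch size is at least
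\[\lambda\,\frac{\ee^{-\rho}}{1+\rho}\sum_e\theta_e .\]
\end{corollary}

\begin{proof}
We have $\rho_e\le b\kappa\lambda\ee^{-\rho}=\rho$. So \eqref{eq:budget} holds and Theorem~\ref{thm:discount} applies.
\end{proof}

If each example has at most $r$ users, we can take $\kappa=r$, however many examples a user owns. For instance, take $r=2$ and $bp=0.03$, which is roughly the value of $bp$ in the production run of \cite{dg}. The batch size is then at least $86\%$ of $p\sum_e\theta_e$. On irregular hypergraphs one can discount locally instead, since $a_e=\lambda\theta_e\exp(-b\lambda\sum_{f\in N(e)}\theta_f)$ also satisfies \eqref{eq:budget}.

\subsection{The corrected conjecture}

\begin{theorem}\label{thm:corrected}
On a $(k,\Delta)$-bounded hypergraph, participation blocking with bias $p$ and no warm-up inherits $\calR(k,p')$ whenever
\[p(1-p)^{-1-(b-1)\Delta}\le p'(1-p')^{kb-1}.\]
\end{theorem}

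\begin{proof}
The possible outcomes are closed under taking subsets. An outcome $I$ has probability $(\frac p{1-p})^{|I|}(1-p)^{U(I)}$, where $U(I)$ is the number of unblocked slots. Deleting a slot increases $U$ by at most $(b-1)\Delta$. So in Lemma~\ref{lem:delete} we may take $\lambda_e$ to be the left side of the hypothesis. With $\nu=\Binom(k,p')$ and $1\le j\le k$,
\[\Lambda_j\le\binom kj(p')^j(1-p')^{j(kb-1)}\le\binom kj(p')^j(1-p')^{kb-j}=\nu_j\nu_0^{b-1}.\qedhere\]
\end{proof}

When $p\to0$ and $(b-1)\Delta p\to\rho$, this allows $p'=(\ee^\rho+o(1))p$. By Theorem~\ref{thm:inflate}, the factor $\ee^\rho$ is exact.

\section{Optimality Among All Samplers}\label{sec:opt}

Let $r^*$ be the supremum of all $r$ such that every $(k,\Delta)$-bounded hypergraph has a sampler of rate at least $r$ that inherits $\calR(1,p)$. The sampler may depend on all parameters, including $\C$ and $\sigma$.

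To bound $r^*$ we show that privacy forces separation and local stability, the two properties on which Section~\ref{sec:discount} relied. We then need to know how dense a process with these properties can be.

\subsection{An extremal property of $b$-min-sep subsampling}

\begin{lemma}\label{lem:lp}
Let $b\ge2$, $0<\xi\le1/(b-1)$ and $\Lambda=\xi(1+\xi)^{b-1}$. Let $T$ be a random separated subset of $[n]$ with $\Pr[T=S\cup\{t\}]\le\Lambda\Pr[T=S]$ for all $S$ and $t\notin S$. Then
\[\E|T|\le(n+b-1)\frac{\xi}{1+b\xi}.\]
\end{lemma}

The $b$-min-sep process with sampling odds $\xi$ satisfies the hypothesis and has long-run density $\xi/(1+b\xi)$, so it is asymptotically extremal.

\begin{proof}
Add the points $1-b$ and $n+b$ to $T$. Two consecutive points at distance $b+s$ form a \emph{gap} of \emph{slack} $s\ge0$. Let $\Gamma_s$ be the expected number of gaps of slack at least $s$. Then
\begin{equation}\label{eq:length}
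\Gamma_0=\E|T|+1,\qquad\sum_{s\ge1}\Gamma_s=n+2b-1-b\Gamma_0 .
\end{equation}
Let $\phi_s$ be the probability that the last gap has slack $s$. The expected number of points of $T$ whose left gap has slack $s$ is $\Gamma_s-\Gamma_{s+1}-\phi_s$. Deleting such a point leaves a gap of slack at least $s+b$, and this gap together with $s$ determines the point. The hypothesis gives
\begin{equation}\label{eq:gap}
\Gamma_s-\Gamma_{s+1}-\phi_s\le\Lambda\Gamma_{s+b}\qquad(s\ge0).
\end{equation}

We combine these inequalities with multipliers $m_s$. Let $d_j=\xi(1+\xi)^{j-1}$, let $m_s=0$ for $s<0$, and define $m_s$ for $s\ge0$ by
\begin{equation}\label{eq:mult}
m_s+\sum_{j=1}^{b-1}d_jm_{s-j}=\frac1\xi .
\end{equation}
Subtracting \eqref{eq:mult} at $s$ from $1+\xi$ times \eqref{eq:mult} at $s-1$, and using $d_b=\Lambda$, we get
\begin{equation}\label{eq:dual}
m_{s-1}-m_s+\Lambda m_{s-b}=1\qquad(s\ge1).
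\end{equation}

We claim that $0\le m_s\le1/\xi$. Assume inductively that $m_t\ge0$ for all $t<s$, which gives the upper bound at once. For $s-b<t<s$, dropping terms from \eqref{eq:mult} gives
\[m_t+\sum_{j\ge1:\ t-j>s-b}d_jm_{t-j}\le\frac1\xi,\]
and this also holds trivially if $t<0$. Add these $b-1$ inequalities. The coefficient of $m_{s-i}$ in the sum is $1+d_1+\dots+d_{i-1}=d_i/\xi$. Hence $\sum_{i=1}^{b-1}d_im_{s-i}\le b-1\le1/\xi$, and \eqref{eq:mult} yields $m_s\ge0$.

Now multiply \eqref{eq:gap} by $m_s$ and sum over $s$. By \eqref{eq:dual},
\[m_0\Gamma_0-\sum_sm_s\phi_s\le\sum_{s\ge1}\Gamma_s .\]
Since $m_0=1/\xi$, the left side is at least $\E|T|/\xi$. By \eqref{eq:length}, the right side is $n+b-1-b\,\E|T|$. Rearranging proves the lemma.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Fix $b,k\ge2$, $n$, $\sigma>0$, and a normalized $b$-banded $\C$ whose entries in the band are positive. Let $\Delta\to\infty$ with $b\Delta p/k\to\zeta\in(0,\ee]$, and put $\rho=W(\zeta)$. Then
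\[\frac{\rho}{1+\rho}\le\liminf b\Delta r^*\le\limsup b\Delta r^*\le\ee^{3/b}\Big(1+\frac bn\Big)\frac{\rho}{1+\rho}.\]
The lower bound is attained by Algorithm~\ref{alg} and holds for every $\zeta>0$. For $\zeta>\ee$ it is optimal within a factor $2(1+b/n)$.
\end{theorem}

Since $\rho=\zeta\ee^{-\rho}$, this is the law \eqref{eq:law}.

\begin{proof}
The lower bound is Corollary~\ref{cor:lambert} with $\theta_e=1/k$ and $\kappa=\Delta/k$.

For the upper bound, take $\Delta$ examples and one user for each set of $k$ of them. This hypergraph is $(k,\Delta)$-bounded. Consider any sampler that inherits $\calR(1,p)$ on it, and choose $u$ uniformly at random in \eqref{eq:two}. Implied constants may depend on the fixed parameters. Note that $p=\Theta(1/\Delta)$.

\mypar{Privacy forces separation} Apply Lemma~\ref{lem:moment} with the order $\alpha$ for which $\omega=1/p$. A separated $0/1$ vector $x'$ with $j$ ones has $\pi_\calR(x')\le p^j$ and $\|\C x'\|^2=j$. By \eqref{eq:moments} and the triangle inequality, $R_\alpha\le2^n+o(1)$. The probability $\pi(x)=\E\,\pi(x\mid w)$ is at most $\|\pi(x\mid w)\|_\alpha$, so
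\begin{equation}\label{eq:rare}
\pi(x)=O\big(p^{\|\C x\|^2}\big)\qquad\text{for every }x\ne0.
\end{equation}
Let $g=\min_{|s-t|<b}\K_{st}>0$. If $u$ participates twice, then $\|\C x\|^2\ge2$. If two of its participations are less than $b$ apart, then $\|\C x\|^2\ge2+2g$.

Let $X_1$ count the pairs of slots in $I$ that have the same example. Let $X_2$ count the pairs that have different examples and are less than $b$ apart in time. Given $I$, such a pair belongs to $u$ with probability $k/\Delta$ in the first case and $\frac{k(k-1)}{\Delta(\Delta-1)}$ in the second. At most $(kn)^2$ pairs belong to $u$, so \eqref{eq:rare} gives
\[\E X_1=O(\Delta p^2)=o(1),\qquad\E X_2=O(\Delta^2p^{2+2g})=o(1).\]
Call $I$ \emph{good} if $X_1=X_2=0$. A good outcome uses distinct examples, one at each time of a separated set. Let $\mu_\Delta(S)$ be the probability that $I$ is good with time set $S$. Since $|I|\le n+X_2$ always holds,
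\[\sum_S\mu_\Delta(S)=1-o(1),\qquad\E|I|=\sum_S|S|\,\mu_\Delta(S)+o(1).\]
Pass to a subsequence along which $\E|I|$ tends to its limit superior and $\mu_\Delta$ converges. The limit is the law of a random separated set $T$, and $\E|I|\to\E|T|$.

\mypar{Privacy forces local stability} Given a good outcome, $u$ participates with probability at most $nk/\Delta$. So $v$ converges in law to $\one_T$. Fix $S$ and $t\notin S$. Given a good outcome with time set $S\cup\{t\}$, the user $u$ owns the example at time $t$ and none of the others with probability $(1-o(1))k/\Delta$. Therefore
\[\Pr[x=\one_{\{t\}},\,v=\one_S]\ge(1-o(1))\frac k\Delta\,\mu_\Delta(S\cup\{t\}).\]
Lemma~\ref{lem:posterior} applies with $k'=1$, $v_0=\one_S$ and $h=2\cdot\one_S-\one_{[n]}$. As $\Delta p/k\to\zeta/b$, it gives
\[\Pr[T=S\cup\{t\}]\le\frac\zeta b\Pr[T=S].\]

\mypar{Bounding the density} Define $\xi$ by $b\xi(1+\xi)^{b-1}=\zeta$. Since $\zeta\le\ee\le(\frac b{b-1})^b$, we have $\xi\le\frac1{b-1}$. By Lemma~\ref{lem:lp},
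\[\limsup b\Delta\cdot\frac{\E|I|}{n\Delta}\le\Big(1+\frac bn\Big)\frac{b\xi}{1+b\xi}.\]
It remains to compare $b\xi$ with $\rho$. From $\rho\ee^\rho=\zeta\le b\xi\ee^{b\xi}$ we get $b\xi\ge\rho$. Also,
\[(b-1)\ln(1+\xi)\ge(b-1)\Big(\xi-\frac{\xi^2}2\Big)\ge b\xi-\frac{3\xi}2\ge\rho-\frac3b,\]
so $b\xi=\rho\ee^\rho(1+\xi)^{1-b}\le\rho\,\ee^{3/b}$. This proves the upper bound for $\zeta\le\ee$.

For $\zeta>\ee$, separation alone gives $|T|\le(n+b-1)/b$, while $\rho/(1+\rho)>1/2$.
\end{proof}

The upper bound also holds for arbitrarily large datasets. Take disjoint copies of the hypergraph, and test each copy with all gradients outside it set to zero.

\section{Cyclic Poisson Subsampling with Shared Examples}\label{sec:cyclic}

At high load, Theorem~\ref{thm:main} makes the example-level guarantee expensive. It is then natural to sample independently and let a user's participations overlap. Cyclic Poisson subsampling splits the examples into $b$ classes without looking at their contents. In iteration $t$ it samples each example of class $t\bmod b$ with probability $q$.

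If a user's examples lie in different classes, their contributions to $\C x$ overlap in a chain that spans the whole run, and composition does not apply. We show that in R\'enyi divergence this chain is no worse than $\lceil n/b\rceil$ independent rounds. As in \cite{mtz,sk}, we expand integer moments over independent copies of $x$. The new step is to bound the result by the partition function of a graph cover. We use two published results.

\begin{lemma}[Ruozzi {\cite[Theorem 4.1]{ruozzi}}, for pairwise interactions]\label{lem:ruozzi}
Let $(V,E)$ be a finite graph and $\beta\ge0$. Let $X_i\in\{0,1\}^m$ for $i\in V$, with all coordinates independent and equal to $1$ with probability $q$. For any $m\times m$ permutation matrices $\Pi_{ij}$, one for each edge,
\[\E\exp\Big(\beta\sum_{ij\in E}X_i^\top\Pi_{ij}X_j\Big)\le\Big[\E\exp\Big(\beta\sum_{ij\in E}X_i(1)X_j(1)\Big)\Big]^m .\]
\end{lemma}

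The left side is the partition function of an $m$-cover of the log-supermodular model in the bracket, which is the form in which the result is stated in \cite{ruozzi}.

\begin{lemma}[Chen {\cite[Theorem 1]{chen}}]\label{lem:chen}
Let $G$ be a standard Gaussian vector, and let $F$ be convex with $\E\,\ee^{\lambda F(G)}<\infty$ for all $\lambda>0$. Then $\lambda\mapsto\lambda^{-1}\ln\E\,\ee^{\lambda F(G)}$, extended continuously at $0$, is convex on $\mathbb R$.
\end{lemma}

\begin{theorem}\label{thm:cyclic}
Let $s^2=\max_{t\in[n],\,\phi\in[b]}\sum_{t'\equiv\phi\ (\mathrm{mod}\ b)}\K_{tt'}$. Suppose that users have at most $k$ examples, and run DP-MF with cyclic Poisson subsampling under any partition. For adjacent $D,D'$ in either order and every integer $\alpha\ge2$,
\[D_\alpha(\calM(D)\,\|\,\calM(D'))\le\Big\lceil\frac nb\Big\rceil\,D_\alpha\big(\calN(s\cdot\Binom(k,q),\sigma^2)\,\big\|\,\calN(0,\sigma^2)\big).\]
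If $\C$ is $b$-banded and Toeplitz, then $s$ is the norm of its first column. If in addition $b$ divides $n$, the bound is attained.
\end{theorem}

\begin{proof}
Here $x$ is independent of $I_{-u}$. By Lemma~\ref{lem:cond} it suffices to treat $(P,Q)=(\C x+z,z)$. Let $L=P/Q$ and $m=\lceil n/b\rceil$.

Take $\alpha$ independent copies of $x$. Let $X_{i,e}\in\{0,1\}^m$ hold the coins of example $e\in D_u$ in copy $i$, with an unused coin appended if necessary. Let $M_{ef}$ be the submatrix of $\K$ on the iterations of the classes of $e$ and $f$, padded with zeros to size $m\times m$. By \eqref{eq:moments},
\begin{equation}\label{eq:replica}
\E_QL^\alpha=\E\exp\Big(\frac1{\sigma^2}\sum_{i<j}\ \sum_{e,f\in D_u}X_{i,e}^\top M_{ef}X_{j,f}\Big).
\end{equation}
The sum runs over the edges of the complete $\alpha$-partite graph on $[\alpha]\times D_u$. We regard the matrix on each edge as a separate variable.

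The matrix $M_{ef}/s^2$ is non-negative, with row and column sums at most one. It is therefore entrywise at most a doubly stochastic matrix, which by Birkhoff's theorem is a convex combination of permutation matrices. The right side of \eqref{eq:replica} is increasing and convex in the matrix of each edge. So, one edge at a time, we can replace that matrix by $s^2$ times a permutation matrix without decreasing the expectation. Lemma~\ref{lem:ruozzi} then gives
\[\E_QL^\alpha\le\Big[\E\exp\Big(\frac{s^2}{\sigma^2}\sum_{i<j}J_iJ_j\Big)\Big]^m,\]
where the $J_i$ are independent with law $\Binom(|D_u|,q)$. Replacing $|D_u|$ by $k$ only increases the bracket. By \eqref{eq:moments} in one dimension, the bracket is then the $\alpha$th moment of the likelihood ratio of the one-round pair in the statement. This bounds $D_\alpha(P\|Q)$.

For the other direction, let $\psi(\lambda)=\ln\E_QL^\lambda$. The function $\ln L$ is convex in the output, being a log-sum-exp of affine functions. By Lemma~\ref{lem:chen}, $\psi(\lambda)/\lambda$ is convex, and it vanishes at $\lambda=1$. So its chord slope $\psi(\lambda)/(\lambda(\lambda-1))$ is non-decreasing in $\lambda$. The denominators at $\lambda=1-\alpha$ and $\lambda=\alpha$ are equal and positive. Hence $\psi(1-\alpha)\le\psi(\alpha)$, which says that $D_\alpha(Q\|P)\le D_\alpha(P\|Q)$.

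Finally, let $\C$ be banded and Toeplitz with coefficients $c_0,\dots,c_{b-1}$. By Cauchy--Schwarz,
\[\sum_{t'\equiv\phi}\K_{tt'}\le\sum_{l=0}^{b-1}c_l\,c_{(l+t-\phi)\bmod b}\le\|c\|^2=\K_{11},\]
so $s=\|c\|$. Suppose that $b$ divides $n$. Put all $k$ examples of $u$ in class $1$ and give them the same constant unit gradient, with all other gradients zero. The output splits into $n/b$ independent blocks. In each block the projection onto $c/\|c\|$ is a sufficient statistic, and it is distributed as the one-round pair. This gives equality.
\end{proof}

The existing R\'enyi accountant for user-level DP-SGD therefore applies unchanged to Toeplitz BandMF on shared examples. It needs neither a partition of the users nor Monte Carlo estimation. Unlike Theorem~\ref{thm:discount}, this is not a statement about hockey-stick divergences, so converting it to $(\varepsilon,\delta)$-DP incurs the usual loss.

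\end{document}
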